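\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ep}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[]{On the Undecidability of Multiplicative Matrix Rearrangement Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a word in two symmetric positive semidefinite matrices $A,B$, reorder its letters and cut the result into $k$ pieces. Is the spectral norm of the word always bounded by the product of the norms of the pieces? One instance where the answer is yes is
$$ \|BABAABAB\| \leq \|AABA\| \, \|BABB\|. $$
Drury \cite{drury} settled the case of a single piece of the form $A^mB^n$, using $3\times 3$ counterexamples. We prove that there is an absolute constant $k$ for which no algorithm decides whether an inequality with at most $k$ pieces holds for matrices of all sizes: the question is equivalent to the halting problem. It follows that the size of the smallest counterexample is not bounded by any computable function of the length of the word, and that no effective and sound system of rules produces all true inequalities of this type. Our constant $k$ is large, and we do not settle the case of few pieces.
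\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.}

Several of the basic inequalities of Operator Theory describe what happens to the norm of a product when its factors are moved around. They contain no sums, no inverses and no constants. This paper is concerned with the class of all such statements.

Throughout, matrices are real and square, $\|\cdot\|$ is the operator norm, and a \emph{word} is a nonempty product of letters. A \emph{rearrangement inequality with $k$ factors} is a statement
\begin{equation}\label{gen}
\|W(A,B)\| \leq \|V_1(A,B)\| \, \|V_2(A,B)\| \cdots \|V_k(A,B)\|,
\end{equation}
where $W,V_1,\dots,V_k$ are words in the letters $A,B$ and each letter occurs as often in $W$ as in $V_1V_2\cdots V_k$. We call (\ref{gen}) \emph{true} if it holds for all symmetric positive semidefinite matrices $A,B$ of every size, and \emph{false} otherwise. The condition on the number of letters is forced by scaling, and it makes (\ref{gen}) an equality for scalars.

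Which rearrangement inequalities are true? There are reasons to expect a combinatorial answer. The classical examples all follow in a few lines from submultiplicativity, the identity $\|X^TX\|=\|X\|^2$ and the cyclic invariance of the spectral radius. Moreover, in the family studied by Drury, the false inequalities are refuted by very small matrices. One might thus hope for a short list of rules that generates the true inequalities, or for an explicit size of matrices on which it is enough to test a given one. We show that neither exists.

\subsection{Known results.} We first recall some true inequalities. Since $\|X\|^{2j}=\|(X^TX)^j\|$, an even power of a norm counts as a single factor.

\begin{itemize}
\item \textbf{Heinz--L\"owner inequality} (L\"owner \cite{lowner}, 1934; Heinz \cite{heinz}, 1951). The shortest nontrivial example is
$$ \|ABA\| \leq \|AAB\|. $$

\item \textbf{Cordes inequality} (Cordes \cite{cordes}, 1987; see also Furuta \cite{furuta}). For rational exponents it amounts to the family
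$$ \|A^pB^p\|^{2q} \leq \|A^qB^q\|^{2p}, \qquad 1\leq p\leq q. $$

\item \textbf{McIntosh's inequality} (McIntosh \cite{mc}, 1979) has two factors and an extra letter $X$, which stands for an arbitrary matrix:
$$ \|BX^TAAXB\| \leq \|AAX\| \, \|XBB\|. $$
The choice $X=BA$ gives the example in the abstract. Extra letters add no generality, as we will see in Lemma \ref{lem:two}.

\item \textbf{Drury's theorem} (Drury \cite{drury}, 2009) determines the words $W$ for which
$$ \|W(A,B)\|\leq \|A^mB^n\| $$
is true. In particular, $\|AABABB\|\leq\|AAABBB\|$ is false.
\end{itemize}

Our starting point is the work of Alaifari, Cheng, Pierce and Steinerberger \cite{acps}, who asked for an operator-theoretic counterpart of the classical rearrangement inequalities. They proved that $\|W(A,B)\|\leq\|A^mB^n\|$ holds for every word with $m$ letters $A$ and $n$ letters $B$ when the matrices are $2\times2$, whereas Drury's counterexamples are $3\times3$. This raises the question of how late, as the dimension grows, a rearrangement inequality can begin to fail.

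Some neighboring problems have complete answers. Helton \cite{helton} showed that a noncommutative polynomial which is positive semidefinite on all matrices is a sum of Hermitian squares. Garbe and Wei \cite{gw} characterized the words whose trace is always nonnegative, by a condition that can be tested in quadratic time. On the other side, undecidability is known for the nonnegativity of trace polynomials \cite{abdr,ds}, for positivity in tensor products of free algebras \cite{msz}, and for first-order theories of matrices of all sizes \cite{kt}. The instances of these undecidable problems contain sums with coefficients of both signs, or equations among the matrices. Neither is available in (\ref{gen}), and we are not aware of an earlier undecidability result for purely multiplicative norm inequalities.

\subsection{Statement of results.} Our main result is that rearrangement inequalities in two letters can express the fact that an arbitrary computation goes on forever.

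\begin{theorem}[Undecidability]
There are an absolute constant $k$ and an algorithm which, given a Turing machine $\cM$, produces a rearrangement inequality with at most $k$ factors that is true if and only if $\cM$, started on the empty tape, never halts. In particular, no algorithm decides which rearrangement inequalities with at most $k$ factors are true.
\end{theorem}

The false inequalities can be enumerated by searching for counterexamples, so the problem is exactly as hard as the halting problem. For instance, one can in principle write down an inequality (\ref{gen}) that is equivalent to Goldbach's conjecture, or to the consistency of ZFC. No criterion that can be checked from the spelling of the words extends Drury's theorem to the whole class.

Our second result is a consequence of the first. It shows that the gap between dimensions two and three found in \cite{acps} is the first case of a phenomenon that has no computable bound.

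\begin{theorem}[No test dimension, no complete list of rules]
Let $k$ be as in Theorem 1.
\begin{enumerate}
\item[(a)] For every computable function $\varphi:\N\to\N$ there is a false rearrangement inequality (\ref{gen}) with at most $k$ factors that holds for all symmetric positive semidefinite matrices of size at most $\varphi(|W|)$. Here $|W|$ is the length of $W$.
\item[(b)] Every recursively enumerable set of true rearrangement inequalities omits a true one with at most $k$ factors.
\end{enumerate}
\end{theorem}

Part (b) applies to everything that can be derived from the inequalities of \S1.2 by finitely many applications of any effective list of sound rules. Both theorems hold equally for complex Hermitian matrices, since these can be written as real symmetric matrices of twice the size.

The constant $k$ comes from the size of a universal Turing machine, and we have not tried to make it small. It would be interesting to know the least possible value. Our argument says nothing about the comparison $\|W\|\leq\|V\|$ of two single words, which we expect to be decidable. One may also ask what happens for the trace norm or the Hilbert--Schmidt norm.

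\section{Proof of Theorem 1}

We begin with an outline. The machine $\cM$ is translated into a linear recursion that is steered by an infinite sequence $w$. A discounted sum $J(w)$ along this recursion is always at least a known rational number $J_0$, and it can equal $J_0$ precisely when $\cM$ never halts.

We then write down finitely many words and prove, for \emph{each} $w$, a multiplicative inequality between their norms in which $J(w)$ appears as an exponent. The proof iterates a single estimate: if $Q_0,Q_1,\dots$ are positive definite and $v_{m+1}=Q_mv_m$, then
\begin{equation}\label{cs}
\langle Q_{m-1}v_{m-1},v_{m-1}\rangle=\langle v_{m-1},v_m\rangle \leq \|Q_m^{-1/2}v_{m-1}\|\,\langle Q_mv_m,v_m\rangle^{1/2}.
\end{equation}
The main point is the converse: no argument of any kind yields a better exponent than $\min_w J(w)$. We show this by constructing operators on an infinite tree. Finally, the other exponents in our inequalities depend on the unknown sequence $w$, and a convexity argument removes this dependence.

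\subsection{Three Lemmata}
The first two lemmata enlarge the language at our disposal. We will consider inequalities
\begin{equation}\label{mult}
\|U_1\|^{a_1}\|U_2\|^{a_2}\leq \|Z_1\|^{c_1}\cdots\|Z_l\|^{c_l}
\end{equation}
with rational exponents $a_1,a_2>0$ and $c_j\geq0$, where factors with exponent $0$ are omitted.

\begin{lemma}\label{lem:two}
Let the $U_i$ and $Z_j$ be words in letters $X_1,\dots,X_m$ and their transposes. From (\ref{mult}) one can compute a rearrangement inequality with at most $l+1$ factors that is true if and only if (\ref{mult}) holds for all matrices $X_1,\dots,X_m$ of all sizes.
\end{lemma}

\begin{proof}
We raise (\ref{mult}) to a power that makes all exponents even integers and absorb them into the words by $\|Z\|^{2c}=\|(Z^TZ)^c\|$. The maximum of $\|U_1X_0U_2\|$ over $\|X_0\|=1$ is $\|U_1\|\|U_2\|$. With a new letter $X_0$, the inequality is therefore equivalent to one of the form
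\begin{equation}\label{single}
\|U_1X_0U_2\|\leq\|X_0\|\,\|Z_1\|\cdots\|Z_l\|.
\end{equation}
If some letter, counted together with its transpose, occurs more often on one side than on the other, then (\ref{single}) fails for scalars and we output the false inequality $\|AABABB\|\leq\|AAABBB\|$. Otherwise we make two substitutions. A substitution cannot destroy a true inequality, so we only have to check that counterexamples survive.

First we replace each $X_j$ by a product of five new letters, which stand for positive semidefinite matrices, and $X_j^T$ by the reversed product. Counterexamples survive because, with $c=\|X\|$,
$$
\begin{pmatrix}X&0\\0&0\end{pmatrix}=
\begin{pmatrix}\Id&0\\0&0\end{pmatrix}
\begin{pmatrix}c\,\Id&X\\X^T&c\,\Id\end{pmatrix}
\begin{pmatrix}0&0\\0&\Id\end{pmatrix}
\begin{pmatrix}\Id&\Id\\ \Id&\Id\end{pmatrix}
\begin{pmatrix}\Id&0\\0&0\end{pmatrix}.
$$
Call the new letters $P_1,\dots,P_q$. By continuity, a counterexample may be taken positive definite.

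Next we replace $P_j$ by $BA^jB$, which produces a rearrangement inequality. Let $P_1,\dots,P_q$ be a positive definite counterexample. For large $\tau$ the system
$$ \sum_{i=1}^q\tau^{-(i-j)^2}Y_i=P_j,\qquad 1\leq j\leq q, $$
has a solution with $Y_i$ symmetric and close to $P_i$, hence positive definite. Let $A=\bigoplus_{i}\tau^{2i}\,\Id$ and let $R$ be the block column with entries $(\tau^{-i^2}Y_i)^{1/2}$, so that $R^TA^jR=\tau^{j^2}P_j$. Write $R=O(R^TR)^{1/2}$ with $O^TO=\Id$, and put $B=O(R^TR)^{1/2}O^T=RO^T=OR^T$. Then
$$ BA^jB=\tau^{j^2}\,OP_jO^T. $$
The isometry $O$ does not change the norm of any word, and the powers of $\tau$ on the two sides cancel. Thus $A,B$ is a counterexample.
\end{proof}

The second lemma permits a limited use of inverses. Let $E_1,\dots,E_m$ be an ordered list of symbols. A \emph{zigzag} is a product
$$ E_{i_0}^{\ep_0/2}\,E_{i_1}^{\ep_1}\cdots E_{i_{n-1}}^{\ep_{n-1}}\,E_{i_n}^{\ep_n/2},\qquad n\geq1, $$
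in which the signs $\ep_j=\pm1$ alternate and, of any two adjacent factors, the one with the negative exponent comes strictly earlier in the list. The order of the list is only a bookkeeping device; it imposes no inequalities on the matrices substituted for the symbols.

\begin{lemma}\label{lem:zig}
To each zigzag $Z$ one can effectively assign a word $\widetilde Z$ in $X_1,\dots,X_{m-1}$ and their transposes such that the following are equivalent for every inequality (\ref{mult}) between zigzags:
\begin{enumerate}
\item[(i)] it holds for all positive definite matrices $E_1,\dots,E_m$;
\item[(ii)] it holds for all bounded, positive and invertible operators $E_1,\dots,E_m$ on separable real Hilbert spaces;
\item[(iii)] the inequality between the corresponding words holds for all matrices $X_1,\dots,X_{m-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given invertible operators $Y_1,\dots,Y_m$, put $E_i=Y_i^TY_i$ and $X_i=Y_{i+1}Y_i^{-1}$. By the polar decomposition, the norm of a zigzag does not change if we replace a leftmost factor $E_i^{1/2}$ or $E_i^{-1/2}$ by $Y_i$ or $Y_i^{-T}$, and a rightmost factor $E_i^{1/2}$ or $E_i^{-1/2}$ by $Y_i^T$ or $Y_i^{-1}$. We write the inner factors as $Y_i^TY_i$ or $Y_i^{-1}Y_i^{-T}$. The product then falls into pieces
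$$ Y_jY_i^{-1}=X_{j-1}\cdots X_i,\qquad i<j, $$
and transposes of such pieces. This defines $\widetilde Z$, and $\|Z\|=\|\widetilde Z\|$. All positive invertible $E_i$ arise in this way (take $Y_i=E_i^{1/2}$), and so do all invertible $X_i$ (take $Y_1=\Id$). Since invertible matrices are dense, (i) implies (iii). Clearly (ii) implies (i).

To see that (iii) implies (ii), we show that the norms of all words in bounded operators $X_i$ are limits of norms of the same words in matrices. This is the standard argument with a quasicentral approximate unit; see Arveson \cite{arveson} and, for homogeneous norm relations, Loring and Shulman \cite{ls}. Choose orthogonal projections $\Pi_1\leq\Pi_2\leq\cdots$ of finite rank that converge strongly to $\Id$, such that every $X_i$ and $X_i^T$ maps the range of $\Pi_n$ into that of $\Pi_{n+1}$. Let $\chi_n=(\Pi_{n+1}+\dots+\Pi_{2n})/n$. With respect to the ranges of $\Pi_1,\Pi_2-\Pi_1,\dots$, the $X_i$ are block tridiagonal, while $\chi_n$ acts on the blocks by scalars whose consecutive differences are at most $1/n$. Hence $\|\chi_nX_i-X_i\chi_n\|\leq2\|X_i\|/n$, and for a word $U$ of length $s$,
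$$ \big\|U(\chi_nX_1\chi_n,\dots,\chi_nX_{m-1}\chi_n)-\chi_n^s\,U(X_1,\dots,X_{m-1})\,\chi_n^s\big\|\to0. $$
As the contractions $\chi_n$ converge strongly to $\Id$, we have $\|\chi_n^sU\chi_n^s\|\to\|U\|$. The operators $\chi_nX_i\chi_n$ live on the range of $\Pi_{2n}$, so they are matrices.
\end{proof}

The third lemma turns a machine into a linear recursion. Its ingredients are known: Post's correspondence problem \cite{post} and its infinite version \cite{ruohonen}, the textbook simulation of a machine by pairs of words \cite{sipser}, and the encoding of words by numbers used for fractals \cite{dube} and probabilistic automata \cite{bc}. Discounted sums of this kind occur in \cite{mhc}, and fixed matrices with a variable initial vector occur in \cite{rote}. We include a proof because we need a specific form.

For a finite alphabet $\Sigma$ we write $\Sigma^*$ for the set of finite strings, including the empty string $\emptyset$. For $w=w_1w_2\cdots\in\Sigma^{\N}$ we put $w|j=w_1\cdots w_j$.

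\begin{lemma}\label{lem:rec}
There are a finite alphabet $\Sigma$ and $7\times7$ matrices $M_\sigma$, $\sigma\in\Sigma$, with dyadic rational entries and absolute row sums at most $1$, with the following property. From a Turing machine $\cM$ one can compute a rational $J_0\in(0,1)$ and a vector $x(\emptyset)$, with entries in $\{0\}\cup\{\pm1/(2r):r=1,2,\dots\}$, such that if
$$ x(u\sigma)=M_\sigma x(u),\qquad \rho(u)=x_1(u),\qquad J(w)=\frac12\rho(\emptyset)+\frac{45}{2}\sum_{j=1}^\infty16^{-j}\rho(w|j), $$
then
\begin{enumerate}
\item[(a)] $\rho(\emptyset)>0$, and $0.99\leq 4^{|u|}\rho(u)/\rho(\emptyset)\leq1.01$ for all $u\in\Sigma^*$;
\item[(b)] $J_0\leq J(w)<1$ for all $w\in\Sigma^\N$, and $\min_wJ(w)=J_0$ if and only if $\cM$ never halts.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a deterministic universal Turing machine with a two-sided tape and blank symbol $\square$. Its head moves at every step, and it halts when no instruction applies. Let $\Delta$ consist of its tape symbols, its states and a separator $\#$. Let $\Sigma$ be the set of the following pairs $\sigma=(g(\sigma),h(\sigma))$ of nonempty strings over $\Delta$:
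\begin{itemize}
\item $(\#,\square\#\square)$, and $(c,c)$ for every tape symbol $c$;
\item $(qc,c'q')$, if in state $q$ and reading $c$ the machine writes $c'$, enters $q'$ and moves right;
\item $(dqc,q'dc')$ for every tape symbol $d$, if it does the same but moves left.
\end{itemize}
We extend $g$ and $h$ to finite and infinite strings by concatenation. A configuration is a string $\gamma$ of tape symbols with the state inserted before the scanned symbol, and with at least one tape symbol on each side of the state. If the machine halts at $\gamma$, no $u\in\Sigma^*$ satisfies $g(u)=\gamma\#$. Otherwise exactly one $u$ does, and then $\square h(u)=\gamma^+\#\square$, where $\gamma^+$ is the next configuration with a blank added at each end.

Let $\gamma_0$ be the configuration that starts the simulation of $\cM$ and put $z=\gamma_0\#\square$. An identity $g(w)=\gamma\#\square h(w)$ forces $w=uw'$ with $g(u)=\gamma\#$ and $g(w')=\gamma^+\#\square h(w')$. Conversely, the strings $u$ belonging to an infinite run can be concatenated. Hence
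\begin{equation}\label{pcp}
g(w)=z\,h(w)\ \text{ for some }w\in\Sigma^\N\quad\Longleftrightarrow\quad\cM\text{ never halts.}
\end{equation}

We identify $\Delta$ with $\{0,\dots,|\Delta|-1\}$, let $b\geq10|\Delta|$ be a power of two, and write $[s]=\sum_js_jb^{-j}\in[0,1/10]$ for a string $s$ over $\Delta$. Distinct infinite strings give distinct numbers. For $u\in\Sigma^*$ put
$$ \delta(u)=[g(u)]-[z\,h(u)],\qquad\lambda(u)=b^{-|g(u)|},\qquad\mu(u)=b^{-|zh(u)|}. $$
Appending $\sigma$ to $u$ adds $[g(\sigma)]\lambda-[h(\sigma)]\mu$ to $\delta$, and it multiplies $\lambda$ and $\mu$ by $b^{-|g(\sigma)|}$ and $b^{-|h(\sigma)|}$. Define $f(\emptyset)=0$ and
$$ f(u\sigma)=16^{|u|+1}\big(\delta(u\sigma)^2-\delta(u)^2\big),\qquad y(u)=16^{|u|}\big(\lambda\delta,\ \mu\delta,\ \lambda^2,\ \lambda\mu,\ \mu^2\big)(u). $$
Then $f(u\sigma)$ and the five entries of $y(u\sigma)$ are linear functions of $y(u)$. Their coefficients are dyadic, depend only on $\sigma$ and $b$, and are $O(1/b)$. We fix $b$ so that in each of these functions the absolute values of the coefficients add up to at most $1/400$. Since the entries of $y(\emptyset)$ lie in $[-1,1]$, we get $|f(u)|\leq400^{-|u|}$. Now let
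$$ x(u)=\ep\,\big(4^{-|u|}+f(u),\ 4^{-|u|},\ y(u)\big), $$
where $1/\ep$ is twice the product of the absolute values of the nonzero numerators in $y(\emptyset)$. This vector obeys a recursion of the required kind, $x(\emptyset)$ has the required form, and (a) holds. The sum over $f$ telescopes, so
$$ J(w)=J_0+\frac{45\ep}{2}\big([g(w)]-[z\,h(w)]\big)^2,\qquad\text{where}\quad J_0=\ep\Big(\frac67-\frac{45}{2}[z]^2\Big). $$
The continuous function $J$ attains its minimum on the compact space $\Sigma^\N$, and (b) follows from (\ref{pcp}) and $0<\ep\leq 1/2$.
\end{proof}

\subsection{The relations}
We now fix $\cM$ and the data of Lemma \ref{lem:rec}. We extend the notation by $x_0(u)=0$ and $x_{-i}(u)=-x_i(u)$.

Most of our symbols are arranged in two circuits that compute averages. A circuit has some input symbols, which carry numerical values, and some \emph{gates}. A gate is a symbol $E$ together with two earlier symbols $E',E''$ of the circuit, possibly equal, and an integer $r\geq1$. Its value is
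\begin{equation}\label{gate}
\nu_E=\Big(1-\frac1{2r}\Big)\nu_{E'}+\frac1{2r}\,\nu_{E''}.
\end{equation}

The \emph{initial circuit} has inputs $S_+$ and $S_-$ with values $1$ and $-1$. It has a gate $S$ with value $0$ and, for $-7\leq i\leq7$, a gate $S_i$ with value $x_i(\emptyset)$. By the form of $x(\emptyset)$, we can obtain $S_i$ from $E'=S$ and $E''\in\{S_+,S_-,S\}$.

The \emph{main circuit} has inputs $G_i$, $-7\leq i\leq7$. For $u\in\Sigma^*$ we give $G_i$ the value $x_i(u)$ and denote the resulting value of a symbol $E$ by $\nu_E(u)$. The number $x_i(u\sigma)$ is a convex combination of $x_{-7}(u),\dots,x_7(u)$ with dyadic weights that depend only on $i$ and $\sigma$. It is therefore computed by a binary tree of gates with $r=1$. In this way we obtain a circuit, independent of $\cM$, that contains symbols $G_{i,\sigma}$ and $R_{2,\sigma},\dots,R_{5,\sigma}$ with
$$ \nu_{G_{i,\sigma}}(u)=x_i(u\sigma),\qquad \nu_{R_{2,\sigma}}(u)=\frac{\rho(u)+\rho(u\sigma)}2,\qquad \nu_{R_{n,\sigma}}(u)=\rho(u\sigma)\quad(n=3,4,5). $$
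All values in both circuits lie in $[-1,1]$.

The full list of symbols is, in this order,
$$ L,\quad \Xi_1,\ \Xi_2,\quad\text{the initial circuit},\quad\text{the main circuit},\quad C_\sigma,\ D_\sigma\ \ (\sigma\in\Sigma),\quad F. $$
We use the abbreviations
\begin{gather*}
Q_{0,\sigma}=Q_{4,\sigma}=F,\qquad Q_{1,\sigma}=Q_{5,\sigma}=L^{-1},\qquad Q_{2,\sigma}=FC_\sigma^{-1}F,\qquad Q_{3,\sigma}=L^{-1}D_\sigma L^{-1},\\
\Phi_\sigma=Q_{3,\sigma}Q_{2,\sigma}Q_{1,\sigma}Q_{0,\sigma}=L^{-1}D_\sigma L^{-1}FC_\sigma^{-1}FL^{-1}F.
\end{gather*}
Let $\cR$ be the following set of zigzags, which we call \emph{relations}:
\begin{enumerate}
\item[(R1)] $(E')^{-1/2}E\big((E')^{-1}E\big)^{r-1}(E'')^{-1/2}$ for every gate of either circuit;
\item[(R2)] $G_i^{1/2}S_i^{-1/2}$ for all $i$;
\item[(R3)] $G_i^{1/2}\,\Phi_\sigma\,G_{i,\sigma}^{-1/2}$ for all $i$ and $\sigma$;
\item[(R4)] for every $\sigma$, the four products
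\begin{align*}
Z_{2,\sigma}&=C_\sigma^{1/2}R_{2,\sigma}^{-1/2}, & Z_{4,\sigma}&=F^{1/2}C_\sigma^{-1}FL^{-1}FR_{4,\sigma}^{-1/2},\\
Z_{3,\sigma}&=D_\sigma^{-1/2}FR_{3,\sigma}^{-1/2}, & Z_{5,\sigma}&=L^{-1/2}D_\sigma L^{-1}FC_\sigma^{-1}FL^{-1}FR_{5,\sigma}^{-1/2}.
\end{align*}
\end{enumerate}
The number of relations does not depend on $\cM$; only the integers $r$ in the initial circuit do.

Two facts explain this choice. Suppose that positive invertible operators are substituted for the symbols. By squaring both sides one checks that, for $2\leq n\leq5$ and every vector $\psi$,
\begin{equation}\label{leak}
\big\|Z_{n,\sigma}R_{n,\sigma}^{1/2}\psi\big\|=\big\|Q_{n,\sigma}^{-1/2}\,Q_{n-2,\sigma}\cdots Q_{0,\sigma}\,\psi\big\|,
\end{equation}
which is the quantity that appears in (\ref{cs}). Secondly, if $Z$ is the relation of a gate, then
\begin{equation}\label{holder}
\|E^{1/2}\psi\|\leq\|(E')^{1/2}\psi\|^{1-\frac1{2r}}\Big(\|Z\|\,\|(E'')^{1/2}\psi\|\Big)^{\frac1{2r}}.
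\end{equation}
Indeed, let $P=(E')^{-1/2}E(E')^{-1/2}$ and $\phi=(E')^{1/2}\psi$. The spectral theorem and H\"older's inequality give $\|P^{1/2}\phi\|\leq\|\phi\|^{1-1/(2r)}\|P^r\phi\|^{1/(2r)}$, and we have $\|P^{1/2}\phi\|=\|E^{1/2}\psi\|$ and $P^r\phi=Z(E'')^{1/2}\psi$.

\subsection{An inequality for every sequence}

\begin{lemma}\label{lem:upper}
For every $w\in\Sigma^\N$ there is a vector $\theta(w)\in[0,\infty)^{\cR}$ such that, for all positive definite matrices substituted for the symbols and for $\Xi\in\{\Xi_1,\Xi_2\}$,
\begin{equation}\label{upper}
\|L^{-1/2}F\,\Xi^{-1/2}\|^2\leq\prod_{Z\in\cR}\|Z\|^{\theta(w)_Z}\ \prod_{\pm}\|S_\pm^{1/2}\Xi^{-1/2}\|^{1\pm J(w)/2}.
\end{equation}
Moreover, put $\Lambda(w)=(\theta(w),J(w))$. From $\cM$ one can compute a bound for $\sup_w\|\Lambda(w)\|$, and finitely many rational points of the form $\Lambda(w)$ that are an affine basis of the affine hull of $\{\Lambda(w):w\in\Sigma^\N\}$.
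\end{lemma}

\begin{proof}
Let $\ell=(\log\|Z\|)_{Z\in\cR}$ and $s_\pm=\log\|S_\pm^{1/2}\Xi^{-1/2}\|$. Fix a unit vector $\xi$ and put $\psi_\emptyset=\Xi^{-1/2}\xi$ and $\psi_{u\sigma}=\Phi_\sigma\psi_u$. We claim that
\begin{equation}\label{track}
\log\|E^{1/2}\psi_u\|\leq\langle\theta_E(u),\ell\rangle+\frac{1+\nu_E(u)}2\,s_++\frac{1-\nu_E(u)}2\,s_-
\end{equation}
for every symbol $E$ of the main circuit and every $u$, and for every symbol of the initial circuit when $u=\emptyset$. Here the vectors $\theta_E(u)\in[0,\infty)^\cR$ are defined by $\theta_{S_\pm}(\emptyset)=0$ and
\begin{gather*}
\theta_E(u)=\Big(1-\frac1{2r}\Big)\theta_{E'}(u)+\frac1{2r}\big(\theta_{E''}(u)+\mathbf 1_Z\big)\quad\text{for a gate }E,\\
\theta_{G_i}(\emptyset)=\theta_{S_i}(\emptyset)+\mathbf 1_Z,\qquad\theta_{G_i}(u\sigma)=\theta_{G_{i,\sigma}}(u)+\mathbf 1_Z,
\end{gather*}
where $\mathbf 1_Z$ is the coordinate vector of the corresponding relation (R1), (R2) or (R3). These vectors do not depend on the matrices. The claim is clear for $S_\pm$. It follows in general by induction, using (\ref{holder}) at the gates and
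$$ \|G_i^{1/2}\psi_\emptyset\|\leq\|G_i^{1/2}S_i^{-1/2}\|\,\|S_i^{1/2}\psi_\emptyset\|,\qquad\|G_i^{1/2}\psi_{u\sigma}\|\leq\|G_i^{1/2}\Phi_\sigma G_{i,\sigma}^{-1/2}\|\,\|G_{i,\sigma}^{1/2}\psi_u\| $$
at the inputs of the main circuit.

Now fix $w$. For $j\geq0$ and $0\leq n\leq5$ put $Q_{4j+n}=Q_{n,w_{j+1}}$, which is a consistent definition. Let $v_0=\psi_\emptyset$ and $v_{m+1}=Q_mv_m$, so that $v_{4j}=\psi_{w|j}$. The numbers $p_m=\langle Q_mv_m,v_m\rangle$ are positive and grow at most exponentially, and $p_1=\|L^{-1/2}F\,\Xi^{-1/2}\xi\|^2$. If $m=4j+n$ with $2\leq n\leq5$ and $\sigma=w_{j+1}$, then (\ref{cs}) and (\ref{leak}) give
$$ \log p_{m-1}-\frac12\log p_m\leq\log\|Z_{n,\sigma}\|+\log\|R_{n,\sigma}^{1/2}\psi_{w|j}\|. $$
We insert (\ref{track}), multiply by $2^{2-m}$ and sum over $m\geq2$. The left-hand sides telescope, and $\limsup_m 2^{1-m}\log p_m\leq0$. On the right, the weights add up to $2$, and the weighted sum of the values $\nu_{R_{n,\sigma}}(w|j)$ is
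$$ \sum_{j=0}^\infty16^{-j}\Big(\frac12\rho(w|j)+\frac{11}8\rho\big(w|(j+1)\big)\Big)=J(w). $$
Therefore $\log p_1\leq\langle\theta(w),\ell\rangle+(1+J(w)/2)s_++(1-J(w)/2)s_-$, where
$$ \theta(w)=\sum_{j=0}^\infty16^{-j}\sum_{n=2}^52^{2-n}\Big(\mathbf 1_{Z_{n,w_{j+1}}}+\theta_{R_{n,w_{j+1}}}(w|j)\Big). $$
The entries of $\theta_E(u)$ are at most $|\cR|(|u|+1)$, so the series converges uniformly in $w$ and has a computable bound. Taking the supremum over $\xi$ proves (\ref{upper}).

For the last assertion, collect the vectors $\theta_{G_i}(u)$, the vector $x(u)$ and the number $1$ into a single vector $\zeta(u)\in\Q^d$. There are computable rational matrices $\mathcal A_\sigma$ and $\mathcal B_\sigma$ with
$$ \zeta(u\sigma)=\mathcal A_\sigma\zeta(u),\qquad\Lambda(w)=\sum_{j=0}^\infty16^{-j}\mathcal B_{w_{j+1}}\zeta(w|j). $$
The matrix $\mathcal A_\sigma$ averages the $\theta_{G_i}$, adds constants to them and applies $M_\sigma$ to $x$, so its powers grow at most linearly. Fix a letter $o\in\Sigma$. Summing a geometric series of matrices shows that the points $\Lambda(uoo\cdots)$ are rational and computable, and they are dense among all $\Lambda(w)$. Furthermore,
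$$ \Lambda(u\sigma oo\cdots)-\Lambda(uoo\cdots)=16^{-|u|}\mathcal D_\sigma\zeta(u) $$
for a matrix $\mathcal D_\sigma$ that does not depend on $u$. The spaces $\operatorname{span}\{\zeta(u):|u|\leq n\}$ increase strictly until they become constant, so they are constant from $n=d$ on. Hence the points $\Lambda(uoo\cdots)$ with $|u|\leq d+1$ span the whole affine hull, and we select a basis among them.
\end{proof}

\subsection{Sharpness of the exponent}
Suppose that all relations are bounded and that $\|S_\pm^{1/2}\Xi^{-1/2}\|\leq t^{\pm1}$ for a large $t$. Then Lemma \ref{lem:upper} bounds the left-hand side of (\ref{upper}) by a multiple of $t^{\min J}$. The next lemma shows that this order of growth is attained. We write $\lesssim$ for inequalities up to a constant that does not depend on $t$.

\begin{lemma}\label{lem:model}
For every $t\geq1$ one can substitute bounded, positive and invertible operators on a separable real Hilbert space for the symbols in such a way that $\|Z\|\lesssim1$ for all $Z\in\cR$ and
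\begin{align*}
\|S_\pm^{1/2}\Xi_1^{-1/2}\|&\leq t^{\pm1}, & \|L^{-1/2}F\,\Xi_1^{-1/2}\|^2&\gtrsim t^{\min_wJ(w)},\\
\|S_\pm^{1/2}\Xi_2^{-1/2}\|&\leq1, & \|L^{-1/2}F\,\Xi_2^{-1/2}\|^2&\geq1.
\end{align*}
\end{lemma}

\begin{proof}
\emph{The tree.} The vertices of our tree are the pairs $a=(u,n)$ with $u\in\Sigma^*$, $n\geq0$ and $4|u|-1\leq n\leq4|u|+2$. We call $u$ the label and $n$ the depth of $a$, and we put $\rho(a)=\rho(u)$. If $n<4|u|+2$, the only child of $a$ is $(u,n+1)$. If $n=4|u|+2$, its children are the vertices $(u\sigma,n+1)$, $\sigma\in\Sigma$. The root is $(\emptyset,0)$, and $a^-$ denotes the parent of $a$. Let
$$ \alpha(a)=\min\sum_{j=1}^\infty2^{-j}\rho(a_j), $$
where the minimum is over all descending paths $a=a_0,a_1,a_2,\dots$. For every child $a'$ of $a$ we have
\begin{equation}\label{alpha}
2\alpha(a)-\alpha(a')\leq\rho(a')\qquad\text{and}\qquad0\leq\alpha(a')\leq\alpha(a)\leq1.
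\end{equation}
Only $\alpha(a')\leq\alpha(a)$ needs an argument. If $\rho(u)$ were exactly $4^{-|u|}\rho(\emptyset)$, then the values of $\alpha$ at the depths $4|u|-1,\dots,4|u|+2$ would be $4^{-|u|}\rho(\emptyset)$ times $\frac{19}{21},\frac{17}{21},\frac{13}{21},\frac5{21}$, and each step down the tree would multiply $\alpha$ by at most $19/20$. By Lemma \ref{lem:rec}(a) the true values are within one percent of these, and $\frac{19}{20}\cdot\frac{101}{99}<1$. We also have $\alpha(\emptyset,2)=15\min_w\sum_{j\geq1}16^{-j}\rho(w|j)$ and $2\alpha(\emptyset,1)=\rho(\emptyset)+\alpha(\emptyset,2)$, so that
\begin{equation}\label{value}
\alpha(\emptyset,1)+\alpha(\emptyset,2)=\min_wJ(w).
\end{equation}

Let $\mathcal H$ be the space of square summable functions on the vertices and let $\eta=1/(2|\Sigma|+2)$. The adjacency operator of the tree has norm at most $|\Sigma|+1$. Adding $\eta$ times this operator to $\Id$ gives an operator $\Gamma$ with $\frac12\Id\leq\Gamma\leq\frac32\Id$. Let $e_a$ be the image under $\Gamma^{1/2}$ of the coordinate vector of $a$. The $e_a$ are unit vectors, adjacent vertices give the inner product $\eta$, and all other pairs are orthogonal. Every vector has a unique expansion $\sum c_ae_a$, and its squared norm lies between $\frac12\sum c_a^2$ and $\frac32\sum c_a^2$. We put $v_a=t^{\alpha(a)}e_a$.

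\emph{The operators $F$, $L$, $C_\sigma$, $D_\sigma$.} Consider an edge from a vertex $a$ of depth $n$ to a child $a'$. We give it the type $0$, $1$, $(2,\sigma)$ or $(3,\sigma)$ according as $n\equiv0,1,2$ or $3\pmod4$, where $\sigma$ is the last letter of the label of $a'$. Let
$$ \mathcal H_{aa'}=\operatorname{span}\{e_{a^-},e_a,e_{a'}\}, $$
with $e_{a^-}$ omitted if $a$ is the root. We claim that the spaces of two different edges of the same type are orthogonal. It suffices to show that their triples of vertices neither meet nor are joined by an edge. If the two edges start at different depths, these differ by at least four and this is clear. If they start at the same depth, then triples that meet or are joined by an edge have the same top vertex $a^-$. But the top vertex and the type determine the triple: the tree branches only at depths $\equiv2\pmod4$, and if $a^-$ or $a$ has such a depth, then the type records the branch. This proves the claim.

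On $\mathcal H_{aa'}$ we define
$$ P_{aa'}=\eta^{-1}e_{a'}e_{a'}^T+\big(\Id-e_ae_a^T\big). $$
This operator maps $e_a$ to $e_{a'}$. It is positive definite, because the second summand vanishes only on multiples of $e_a$ and the first does not vanish there. Up to isometry there are only two such operators, so they and their inverses are uniformly bounded.

For each type, take the operator that equals $t^{\alpha(a')-\alpha(a)}P_{aa'}$ on every space $\mathcal H_{aa'}$ of that type and equals the identity on the orthogonal complement of these spaces. We let these operators be $Q_{0,\sigma},Q_{1,\sigma},Q_{2,\sigma},Q_{3,\sigma}$. That is, the first two define $F$ and $L^{-1}$, and we set $C_\sigma=FQ_{2,\sigma}^{-1}F$ and $D_\sigma=LQ_{3,\sigma}L$. The operator of a given type maps $v_a$ to $v_{a'}$ along every edge of that type, and (\ref{alpha}) gives
\begin{equation}\label{crude}
\|Q_{n,\sigma}\|\lesssim1,\qquad\|Q_{n,\sigma}^{-1}\|\lesssim t.
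\end{equation}
In particular, the vectors $\psi_u=v_{(u,4|u|)}$ satisfy $\Phi_\sigma\psi_u=\psi_{u\sigma}$.

\emph{The remaining operators.} Every $\psi\in\mathcal H$ can be written uniquely as
$$ \psi=\psi'+\psi'',\qquad\psi'=\sum_uc_u\psi_u,\qquad\psi''=\sum_ad_ae_a, $$
where $a$ runs over the vertices whose depth is not divisible by four. Put $|d|^2=\sum d_a^2$. We define the other operators by their quadratic forms:
\begin{align*}
\|E^{1/2}\psi\|^2&=\sum_ut^{2\nu_E(u)}c_u^2+t^2|d|^2&&\text{for $E$ in the main circuit},\\
\|E^{1/2}\psi\|^2&=t^{2\nu_E}c_\emptyset^2+t^2\sum_{u\neq\emptyset}c_u^2+t^2|d|^2&&\text{for $E$ in the initial circuit},\\
\|\Xi_1^{1/2}\psi\|^2&=c_\emptyset^2+t^4\sum_{u\neq\emptyset}c_u^2+t^4|d|^2,&&\Xi_2=t^2\,\Xi_1.
\end{align*}
They are bounded, positive and invertible. The asserted bounds on $\|S_\pm^{1/2}\Xi_1^{-1/2}\|$ and $\|S_\pm^{1/2}\Xi_2^{-1/2}\|$ follow by comparing coefficients. Since $\|\Xi_1^{1/2}\psi_\emptyset\|=1$, we obtain from (\ref{value}) that
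$$ \|L^{-1/2}F\,\Xi_1^{-1/2}\|^2\geq\langle L^{-1}F\psi_\emptyset,F\psi_\emptyset\rangle=\langle v_{(\emptyset,2)},v_{(\emptyset,1)}\rangle=\eta\,t^{\min_wJ(w)}. $$

\emph{The relations.} The operators of both circuits are made diagonal by one and the same congruence. For a gate, (\ref{gate}) gives the identity $E((E')^{-1}E)^{2r-1}=E''$ for the diagonal operators, and this identity is invariant under congruence. It says that $Z^TZ=\Id$ for the relation (R1). The relations (R2) have norm at most $1$, because $G_i\leq S_i$.

For (R3) and (R4) we must show, in view of (\ref{leak}), that
\begin{equation}\label{goal}
\|G_i^{1/2}\Phi_\sigma\psi\|\lesssim\|G_{i,\sigma}^{1/2}\psi\|\qquad\text{and}\qquad\|Q_{n,\sigma}^{-1/2}Q_{n-2,\sigma}\cdots Q_{0,\sigma}\psi\|\lesssim\|R_{n,\sigma}^{1/2}\psi\|.
\end{equation}
The right-hand sides do not increase when $\psi$ is replaced by $\psi'$ or by $\psi''$, so we may treat these two parts separately. For $\psi''$, both right-hand sides equal $t|d|\gtrsim t\|\psi''\|$. Both left-hand sides are $\lesssim t\|\psi''\|$, by (\ref{crude}) and because $\|G_i^{1/2}\|\lesssim t$.

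For $\psi'$, the first estimate in (\ref{goal}) is an equality, since $\Phi_\sigma\psi_u=\psi_{u\sigma}$ and $\nu_{G_i}(u\sigma)=\nu_{G_{i,\sigma}}(u)$. For the second, fix $n$ and $\sigma$. Given $u$, consider the path from $(u,4|u|)$ to $(u\sigma,4|u|+6)$, and let $a^-,a,a'$ be its vertices at the depths $4|u|+n-1$, $4|u|+n$ and $4|u|+n+1$. Then
$$ Q_{n-2,\sigma}\cdots Q_{0,\sigma}\psi_u=v_{a^-}\in\mathcal H_{aa'}. $$
The edge from $a$ to $a'$ has the type that defines $Q_{n,\sigma}$, and different $u$ give different edges and hence orthogonal invariant subspaces. Applying (\ref{alpha}) twice, we find
$$ \|Q_{n,\sigma}^{-1/2}v_{a^-}\|^2\lesssim t^{(2\alpha(a^-)-\alpha(a))+(2\alpha(a)-\alpha(a'))}\leq t^{\rho(a)+\rho(a')}=t^{2\nu_{R_{n,\sigma}}(u)}, $$
uniformly in $u$. Multiplying by $c_u^2$ and summing over $u$ proves (\ref{goal}).

Finally, we add a one-dimensional direct summand to $\mathcal H$ on which $\Xi_1=t^2$ and all other symbols equal $1$. This preserves the bounds obtained so far and ensures that $\|L^{-1/2}F\,\Xi_2^{-1/2}\|\geq1$.
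\end{proof}

\subsection{Conclusion of the proof of Theorem 1}
The exponents $\theta(w)$ in (\ref{upper}) depend on the entire run of the machine, so the algorithm cannot use them directly. The symbol $\Xi_2$ is there to make up the difference.

Given $\cM$, we compute the affine basis $\Lambda^1,\dots,\Lambda^p$ of Lemma \ref{lem:upper} and its barycenter $\bar\Lambda=(\bar\theta,\bar J)$. If no point of the affine hull has last coordinate $J_0$, then $\cM$ halts by Lemma \ref{lem:rec}(b), and we output a fixed false inequality. Otherwise we compute a rational point $\Lambda^0=(\theta^0,J_0)$ of the affine hull. The barycenter lies in the relative interior of a known rational simplex, and we know a bound for all $\Lambda(w)$. We can therefore compute an integer $K\geq1$ such that
\begin{equation}\label{hull}
\bar\Lambda+\frac{\Lambda^0-\Lambda(w)}K\in\operatorname{conv}\{\Lambda^1,\dots,\Lambda^p\}\qquad\text{for all }w\in\Sigma^\N.
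\end{equation}
Put $\theta^*=\theta^0+K\bar\theta$. For every $w$,
\begin{equation}\label{split}
\theta^*=\theta(w)+K\Big(\bar\theta+\frac{\theta^0-\theta(w)}K\Big),
\end{equation}
so the entries of $\theta^*$ are nonnegative by (\ref{hull}). Consider the inequality
\begin{multline}\label{final}
\|L^{-1/2}F\,\Xi_1^{-1/2}\|^2\,\|L^{-1/2}F\,\Xi_2^{-1/2}\|^{2K}\\
\leq\prod_{Z\in\cR}\|Z\|^{\theta^*_Z}\ \prod_\pm\|S_\pm^{1/2}\Xi_1^{-1/2}\|^{1\pm J_0/2}\ \prod_\pm\|S_\pm^{1/2}\Xi_2^{-1/2}\|^{K(1\pm\bar J/2)}.
\end{multline}
Its exponents are rational, and they are nonnegative since $J_0,\bar J\in(0,1)$. It is thus an inequality of the form (\ref{mult}) between zigzags.

Suppose that $\cM$ never halts, and choose $w$ with $J(w)=J_0$. The point in (\ref{hull}) then has last coordinate $\bar J$. After taking logarithms, (\ref{upper}) is affine in $(\theta,J)$, so it remains valid for all convex combinations of $\Lambda^1,\dots,\Lambda^p$. We apply it to $\Xi_1$ with the point $\Lambda(w)$ and to $\Xi_2$ with the point in (\ref{hull}). By (\ref{split}), the product of the first inequality and the $K$-th power of the second is exactly (\ref{final}). Hence (\ref{final}) holds for all positive definite matrices.

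Suppose that $\cM$ halts, so that $\min_wJ(w)>J_0$. For the operators of Lemma \ref{lem:model}, the left-hand side of (\ref{final}) is $\gtrsim t^{\min_wJ(w)}$, while the right-hand side is
$$ \lesssim t^{1+J_0/2}\,t^{-(1-J_0/2)}=t^{J_0}. $$
Hence (\ref{final}) fails for these operators when $t$ is large.

Lemma \ref{lem:zig} now turns (\ref{final}) into an inequality between words that holds for all matrices if and only if $\cM$ never halts. Lemma \ref{lem:two} turns this into a rearrangement inequality with at most $k=|\cR|+5$ factors. Every step is effective and $|\cR|$ does not depend on $\cM$, so Theorem 1 is proved.

\section{Proof of Theorem 2}
For a fixed size $N$, the operator norm is a semialgebraic function of the entries. The statement that (\ref{gen}) holds for all positive semidefinite $N\times N$ matrices is thus a first-order sentence about the ordered field of real numbers, and by Tarski's theorem \cite{tarski} there is an algorithm that decides all such sentences.

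Suppose that (a) failed for some computable $\varphi$. An inequality with at most $k$ factors would then be true as soon as it holds for all sizes $N\leq\varphi(|W|)$. This condition is decidable, which contradicts Theorem 1.

Suppose that a recursively enumerable set of true inequalities contained every true inequality with at most $k$ factors. Given an inequality with at most $k$ factors, we could enumerate this set and, in parallel, test the sizes $N=1,2,3,\dots$ for a counterexample. Exactly one of the two searches would succeed, and this would decide the inequality. This again contradicts Theorem 1 and proves (b).

\end{document}
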